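# Three sharp exponents for slicing geodesic quadratic entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quadratic entropy can be evaluated quickly for many distributions once the underlying distance is approximated by a sum of one-dimensional distances, or slices. For $n$ points in Euclidean space, $O(\varepsilon^{-2}\log n)$ slices give relative error $\varepsilon$ for all distributions at once. We show that spherical geodesic distance requires $\varepsilon^{-\alpha}\log n$ slices, up to a factor $\log(1/\varepsilon)$. The exponent $\alpha$ is $2$ for data of diameter less than $\pi/2$, jumps to $5/2$ at diameter $\pi/2$, and jumps to $3$ at diameter $\pi$. Nonnegative feature vectors already force the exponent $5/2$. The upper bounds come from smoothing the signs of a Gaussian sketch. The lower bounds allow arbitrary nonlinear slices chosen after seeing the data.

## 1 Introduction

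We determine how many slices are needed to approximate the quadratic entropy
$$Q(p):=p^T\theta p=\sum_{x,y\in X}p_xp_y\,\theta(x,y)$$
for every distribution $p$ on a finite set $X\subset S^{m-1}$, where $\theta(x,y)=\arccos(x^Ty)$. A *slice* is any function $f:X\to\mathbb R$. Slices $f_1,\dots,f_N$ define
$$D(x,y):=\sum_{i=1}^N|f_i(x)-f_i(y)|,\qquad \bar Q(p):=p^TDp .$$
Call them *$\varepsilon$-accurate* if $|\bar Q(p)-Q(p)|\le\varepsilon Q(p)$ for all $p$. Two-point distributions show that this is equivalent to $|D-\theta|\le\varepsilon\theta$ entrywise. Accurate slices are therefore the coordinates of a nearly isometric embedding into $\ell_1^N$.

Let $N_\Delta(n,\varepsilon)$ be the least $N$ such that every set of at most $n$ points and diameter at most $\Delta$, on a sphere of any dimension, has $N$ slices that are $\varepsilon$-accurate.

**Theorem 1.1.** *Fix $\Delta\in(0,\pi]$ and put*
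$$\alpha:=\begin{cases}2,&\Delta<\pi/2,\\ 5/2,&\pi/2\le\Delta<\pi,\\ 3,&\Delta=\pi.\end{cases}$$
*There are $c,C>0$, depending only on $\Delta$, such that for $0<\varepsilon\le c$ and $n\ge\varepsilon^{-8}$,*
$$\frac{c\log n}{\varepsilon^{\alpha}\log(1/\varepsilon)}\le N_\Delta(n,\varepsilon)\le\frac{C\log n}{\varepsilon^{\alpha}}.$$
*The lower bound with exponent $5/2$ holds for sets of vectors with nonnegative coordinates.*

### 1.1 Context

After each slice has been sorted once, Gini's identity evaluates $\bar Q(p)$ in time $O(nN)$. Huntsman [1] uses slices to amortize quadratic entropy over many distributions. His Euclidean slices are multiples of Gaussian projections $u^Tx$, and his geodesic slices are multiples of $\operatorname{sgn}(u^Tx)$.

The two guarantees differ. With $O(\varepsilon^{-2}\log n)$ slices, the uniform error is relative in the Euclidean case but only additive in the geodesic case [1, Lemmas 4.1 and 4.2]. Even for a single $p$, the geodesic relative bound costs a factor $1/Q$. Signs cannot close this gap, since separating $n$ points on a short arc takes $n-1$ hyperplanes.

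Theorem 1.1 says how far any other choice of slices can go. Uniform relative error with logarithmic dependence on $n$ is always available from the same cached sketch. The Euclidean dependence on $\varepsilon$ is lost once right angles are allowed.

Our lower bounds concern sliced estimators, and do not cover arbitrary data structures. We have not removed the factor $\log(1/\varepsilon)$ or optimized the condition on $n$.

### 1.2 Related work

Random signs represent geodesic distance by the identity of Goemans and Williamson [2], and the resulting binary embeddings are usually analyzed for additive error [3]. For relative error, the best earlier upper bound we know is the $O(n/\varepsilon^2)$ bound of Newman and Rabinovich [4] for all $\ell_1$ metrics. Slicing the chordal distance takes only $O(\log n)$ slices, but distorts $\theta$ by a factor of up to $\pi/2$. Doust and Weston [5] study exact embeddings of subsets of the circle in $\ell_1$.

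The closest lower bounds are due to Lee and Moharrami [6]. For equilateral sets, which are spherical, they prove $\Omega(\log n/(\varepsilon\log(1/\varepsilon)))$. For stars, which are not spherical, they prove $\Omega(\log n/(\varepsilon^2\log(1/\varepsilon)))$. Nearly linear lower bounds for general $\ell_1$ metrics come from recursive cycles [7, 8]. Those examples cannot be transferred to the sphere, as our upper bound shows, but Proposition 4.3 is a version of their analysis of a single cycle.

Lemma 4.1 adapts Alon's tensor power argument [9], which is the source of the factor $\log(1/\varepsilon)$. The principle that cuts meeting geodesics monotonically resemble halfspaces is familiar from Cheeger and Kleiner [10]. Our upper bounds combine Rao–Blackwellization with the computation behind Rice's formula. The main new ingredients are a way to multiply the cycle and tensor power bounds, and a replacement for the cycle inside the positive orthant.

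### 1.3 Paper organization

In §2 we decompose slices into cuts. §3 constructs the estimators, and §4 gives the lower bounds. Proofs are in Appendix A.

## 2 Slices and cuts

Each slice $f$ generates the *cuts* $S=\{x:f(x)>t\}$ for $\min f\le t<\max f$. Lebesgue measure in $t$, summed over the slices, gives a measure $\mu$ on cuts, which we call *weight*. Each cut remembers the slice it came from. With $\chi_x(S):=1[x\in S]$,
$$D(x,y)=\mu\{S\text{ separates }x,y\}=\|\chi_x-\chi_y\|_{L^2(\mu)}^2. \tag{1}$$
We may replace any cut by its complement. Besides (1), we use only one property of slices.

> **Nesting.** The cuts of one slice that separate $x$ from $y$, oriented to contain $x$, are totally ordered by inclusion.

The edge cuts of a weighted tree also have this property. All our lower bounds therefore hold for sums of $N$ tree metrics as well.

Now assume that the slices are $\varepsilon$-accurate. Expanding (1) shows that for distributions $p,p'$,
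$$\int(p(S)-p'(S))^2\,d\mu=-\tfrac12(p-p')^TD(p-p')\le-\tfrac12(p-p')^T\theta(p-p')+2\pi\varepsilon. \tag{2}$$

A *chord* is a list of points of $X$ in order along a minimizing geodesic. A cut *breaks* a chord if membership changes more than once along the list. The sum of $D$ over consecutive points exceeds $D$ between the endpoints by at most $2\pi\varepsilon$. Every cut contributes nonnegatively to this excess, and a breaking cut contributes at least twice its weight. Hence
$$\mu\{S\text{ breaks a given chord}\}\le\pi\varepsilon. \tag{3}$$

## 3 Relative error from smoothed signs

Write $\Phi$ and $\varphi$ for the distribution function and density of a standard Gaussian $G$.

### 3.1 Data in an open hemisphere

Say that $X$ has *margin* $\eta$ if some unit vector $v$ satisfies $v^Tx\ge\eta$ on $X$. Suppose $\eta>0$. For $u\sim\mathcal N(0,I_m)$, let $u_\perp$ be its component orthogonal to $v$, and put
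$$f_u(x):=\pi\,\Phi\!\left(\frac{u_\perp^Tx}{v^Tx}\right).$$

**Proposition 3.1.** *For $x,y\in X$ we have $\mathbb E|f_u(x)-f_u(y)|=\theta(x,y)$, and for $k\ge2$,*
$$\mathbb E|f_u(x)-f_u(y)|^k\le(\pi/2)^{k/2}\,\eta^{1-k}\,\mathbb E|G|^k\;\theta(x,y)^k.$$

Take $N$ independent directions and use the slices $f_u/N$.

**Theorem 3.2.** *The estimator $\bar Q$ is unbiased. For $Q>0$ and $\varepsilon\le1$,*
$$\operatorname{Var}\bar Q\le\Big(\frac{\pi}{2\eta}-1\Big)\frac{Q^2}{N},\qquad \mathbb P\big(|\bar Q/Q-1|\ge\varepsilon\big)\le2e^{-N\eta\varepsilon^2/6}.$$
*If $|X|\le n$ and $N\ge6\eta^{-1}\varepsilon^{-2}\log(n^2/\delta)$, the slices are $\varepsilon$-accurate with probability at least $1-\delta$.*

Concentrated data are the difficult case for the sign estimator, but here concentration helps. As $\eta\to1$, the variance bound tends to the Euclidean bound $(\pi/2-1)Q^2/N$ of [1].

### 3.2 Arbitrary data

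The *lift* $x\mapsto(\eta,\sqrt{1-\eta^2}\,x)$ gives any set margin $\eta$. It shortens each distance $\theta$ to a distance $\tilde\theta$.

**Lemma 3.3.** *For $0\le\eta<1$ we have $(1-\eta)\theta\le\tilde\theta\le\theta$. If $\theta\le\Delta<\pi$, then also $\tilde\theta\ge(1-\eta^2/\cos^2(\Delta/2))\,\theta$.*

Allowing error $\varepsilon/2$ for the lift and $\varepsilon/2$ for sampling gives the following.

**Corollary 3.4.** *Let $X$ have at most $n$ points and diameter at most $\Delta$. For $\varepsilon\le1$, put $\eta:=\max\{\varepsilon/2,\sqrt{\varepsilon/2}\cos(\Delta/2)\}$. If $N\ge24\eta^{-1}\varepsilon^{-2}\log(n^2/\delta)$, then with probability at least $1-\delta$ the slices*
$$f_i(x)=\frac\pi N\,\Phi\Big(\frac{\sqrt{1-\eta^2}}{\eta}\,u^{(i)T}x\Big),\qquad u^{(i)}\sim\mathcal N(0,I_m)\text{ independent},$$
*are $\varepsilon$-accurate.*

These slices are an entrywise function of the sketch cached in [1].

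## 4 Lower bounds

Throughout this section $n\ge\varepsilon^{-8}$, and
$$N_0:=\frac{\log n}{\varepsilon^2\log(1/\varepsilon)}.$$
We show that resolving the geometry around one short step takes $\Omega(N_0)$ slices. We then construct paths whose steps are largely unable to share slices.

### 4.1 Amplification

Choose $L\in[\sqrt n,3\sqrt n]$ with $L+1$ a power of two. Let $H_0,\dots,H_L$ be the normalized rows of a Hadamard matrix, with $H_0$ constant and positive. For a spherical set $X_0$ and $0<\rho\le1/2$, let $X_0[\rho]$ consist of the normalizations of
$$x\otimes H_0,\qquad x\otimes(H_0\pm\rho H_j)\qquad(x\in X_0,\ 1\le j\le L).$$
We identify $x$ with $x\otimes H_0$. If $X_0$ is nonnegative, so is $X_0[\rho]$. Every $X_0$ used below has $O(\varepsilon^{-7/2})$ points, so $|X_0[\rho]|\le n$ for small $\varepsilon$.

**Lemma 4.1.** *Fix $\kappa\in(0,1]$, and let $\varepsilon$ be small in terms of $\kappa$. Let $0<h\le\kappa/8$ and $\rho=4h/\kappa$, and take $\varepsilon$-accurate slices on $X_0[\rho]$. Suppose that $o,x\in X_0$ satisfy $\theta(o,x)\le h$, and that some $K$ slices together contribute at least $\kappa h$ to $D(o,x)$. Then $K\ge c(\kappa)N_0$.*

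Call slices *$(R,A,w)$-localized* on $X_0$ if there are

- a path $x_0,\dots,x_R$ in $X_0$ with steps of length at most $\pi/R$, and
- an assignment of at most $A$ steps to each slice,

such that the increments $|f(x_a)-f(x_{a-1})|$, summed over all slices and their assigned steps, total at least $w$.

**Proposition 4.2.** *Fix $A\ge1$ and $w\in(0,1]$, and let $\varepsilon$ be small in terms of $w$. Let $R\ge16\pi^2/w$ and $\rho=8\pi^2/(wR)$. If $N$ slices are $\varepsilon$-accurate on $X_0[\rho]$ and $(R,A,w)$-localized on $X_0$, then $N\ge c(A,w)RN_0$.*

### 4.2 A great circle

**Proposition 4.3.** *Let $X_0$ consist of $2R$ equally spaced points on a great circle, with $R\ge2$. Any $\frac1{4R}$-accurate slices on $X_0$ are $(R,1,1)$-localized.*

This yields the exponent $3$. It also shows that the factor $1/\eta$ in Theorem 3.2 is necessary for $\eta\ge\varepsilon$.

**Corollary 4.4.** *There is an absolute $c>0$ such that for $0<\varepsilon\le c$ and $0\le\eta\le c$, some set of at most $n$ points with margin $\eta$ needs at least $cN_0/(\varepsilon+\eta)$ slices for accuracy $\varepsilon$.*

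### 4.3 The positive orthant

On the circle, antipodes force most cuts to be half-circles, and nested half-circles coincide. The orthant has no antipodes, so we need another source of symmetry.

We force a typical cut to act on basis vectors $e_i$ like a linear threshold function with coefficients $u_i$. We then add directions $g_i$ that can be used with either sign, but that look metrically like the $e_i$ from a fixed base arc. This makes the empirical distribution of the $u_i$ nearly symmetric. Two nested halfspaces with symmetric coefficients must nearly coincide.

**Points.** Two small absolute constants $\sigma$ and $\ell$, with $1/\ell$ an integer, will be fixed in Lemma 4.6. Let $R\in[\varepsilon^{-1/2}/2,\varepsilon^{-1/2}]$ be a multiple of $2/\ell$, and put
$$M:=R^2,\quad \Lambda:=[0,1]\cap R^{-1}\mathbb Z,\quad T:=[0,5]\cap R^{-1}\mathbb Z,\quad T':=[0,5]\cap R^{-2}\mathbb Z.$$
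Let $e_0,\dots,e_M$ be coordinate vectors. On a separate block of coordinates, let $v,g_1,\dots,g_M$ be distinct normalized rows of a Hadamard matrix, with $v$ constant and positive. We identify nonzero vectors with their normalizations. For $i,j\in[M]$ and $\lambda\in\Lambda$, write
$$y_{ij}^\lambda:=\sigma\big((1-\lambda)e_i+\lambda e_j\big),\qquad x(t,y):=v+te_0+y.$$
The set $X_0$ consists of $e_0$, all $y_{ij}^\lambda$, and all $x(t,y)$ with $t\in T'$ and $y$ of the form $0$, $\pm\sigma g_i$ or $y_{ij}^\lambda$. These $O(R^7)$ points are nonnegative.

**Chords.** A *link* is a pair $(y,y')$ of the form $(\sigma e_i,\sigma e_j)$ or $(\sigma g_i,-\sigma g_i)$. Write $y^\lambda:=(1-\lambda)y+\lambda y'$, where $\lambda$ ranges over $\Lambda$ for the first type and over $\{0,\frac12,1\}$ for the second. A link has the following chords.

- For each $\lambda$, the *column* over $y^\lambda$ lists $x(t,y^\lambda)$ for increasing $t\in T'$, followed by $e_0$.
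- For each $t,t'\in T$, a *rung* lists $x((1-\lambda)t+\lambda t',y^\lambda)$ for increasing $\lambda$.
- For links of the first type, each $t\in T$ and $\lambda\in\Lambda$ give a *ray* $x(t,0),\ x(t,y^\lambda),\ y^\lambda$.

The *defect* of a cut on a link is $1$ if the cut breaks one of the link's columns. Otherwise it is $(k+1)/R$, where $k$ counts the link's broken rungs and rays. We write $\delta_{ij}$ and $\delta_i$ for the defects on the two types of link.

**Cuts.** A *candidate* is a cut that separates $x(2,0)$ from $x(3,0)$ and does not break the column over $0$. Orient it to contain $x(3,0)$, and hence $e_0$. For a candidate $S$, put
$$\tau(y):=\min\{t\in T':x(t,y)\in S\},\qquad \tau:=\tau(0)\in(2,3],$$
with $\min\emptyset=\infty$. If the column over $y$ is unbroken, then $x(t,y)\in S$ exactly when $t\ge\tau(y)$. Let $u(y)$ be $\tau-\tau(y)$ clipped to $[-1,1]$, and put
$$u_i:=u(\sigma e_i),\qquad u_{ij}^\lambda:=(1-\lambda)u_i+\lambda u_j.$$

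**Lemma 4.5 (Linearity).** *Every candidate $S$ satisfies the following.*

*(a) $|u(\sigma g_i)+u(-\sigma g_i)|\le2\delta_i$.*

*(b) If $u_i,u_j>-1$ and $u_{ij}^\lambda>2\delta_{ij}$, then $y_{ij}^\lambda\in S$. If $u_i,u_j<1$ and $u_{ij}^\lambda<-2\delta_{ij}$, then $y_{ij}^\lambda\notin S$.*

Below, $i$ and $j$ are independent and uniform on $[M]$.

**Lemma 4.6 (Symmetry).** *There are absolute constants $\sigma,\ell,C$ such that, for small $\varepsilon$ and any $\varepsilon$-accurate slices on $X_0$, candidates of total weight at least $1/20$ satisfy all of the following:*

- *(G1) $\mathbb E_{ij}\delta_{ij}\le C/R$;*
- *(G2) $|\mathbb E_i\psi(u_i)|\le C\operatorname{Lip}(\psi)/R$ for every odd Lipschitz function $\psi$;*
- *(G3) $\mathbb E_i|u_i|\le1/20$;*
- *(G4) $\mathbb P_i(|u_i|<\ell)\le1/10$.*

Call these candidates *good*. Let $P_{ij}$ be the path $(y_{ij}^\lambda)_{\lambda\in\Lambda}$ from $e_i$ to $e_j$.

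**Lemma 4.7 (Rigidity).** *There is an absolute $A_0$ such that the following holds for small $\varepsilon$ and any good cuts $S\subseteq S'$. For at least $1/50$ of the pairs $(i,j)$, both cuts separate the ends of $P_{ij}$, and all their membership changes along $P_{ij}$ occur in one block of at most $A_0$ consecutive steps.*

**Proposition 4.8.** *For small $\varepsilon$, any $\varepsilon$-accurate slices on $X_0$ are $(R,2A_0+1,10^{-3})$-localized.*

Since $R\asymp\varepsilon^{-1/2}$, Proposition 4.2 now gives the exponent $5/2$.

### AI use statement

This paper was written by an AI system. The proofs have not been machine-checked.

## References

[1] S. Huntsman. Efficient quadratic entropy with distance sketches. arXiv:2610.11976, 2026.

[2] M. Goemans and D. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *J. ACM* 42, 1995.

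[3] Y. Plan and R. Vershynin. Dimension reduction by random hyperplane tessellations. *Discrete Comput. Geom.* 51, 2014.

[4] I. Newman and Y. Rabinovich. On cut dimension of $\ell_1$ metrics and volumes, and related sparsification techniques. arXiv:1002.3541, 2010.

[5] I. Doust and A. Weston. Squaring the circle: embedding $S^1$ in $\ell_1$. arXiv:2608.10422, 2026.

[6] J. R. Lee and M. Moharrami. A lower bound on dimension reduction for trees in $\ell_1$. arXiv:1302.6542, 2013.

[7] A. Andoni, M. Charikar, O. Neiman and H. L. Nguyen. Near linear lower bound for dimension reduction in $\ell_1$. *FOCS*, 2011.

[8] O. Regev. Entropy-based bounds on dimension reduction in $L_1$. arXiv:1108.1283, 2011.

[9] N. Alon. Problems and results in extremal combinatorics I. *Discrete Math.* 273, 2003.

[10] J. Cheeger and B. Kleiner. Metric differentiation, monotonicity and maps to $L^1$. *Invent. Math.* 182, 2010.

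[11] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford, 2013.

## A Proofs

### A.1 Proof of Proposition 3.1

Write $u=u_0v+u_\perp$ and $z(x):=u_\perp^Tx/v^Tx$. Then $u^Tx>0$ exactly when $-u_0<z(x)$. Hence
$$|f_u(x)-f_u(y)|=\pi\,\mathbb P(\operatorname{sgn}u^Tx\ne\operatorname{sgn}u^Ty\mid u_\perp).$$
The unconditional probability is $\theta(x,y)/\pi$ by [2], which gives the mean.

Let $\gamma$ be the unit-speed geodesic from $x$ to $y$. Its points are normalized convex combinations of $x$ and $y$, so $\gamma_0:=v^T\gamma\ge\eta$. At a fixed time, with $z=z(\gamma)$, the variables
$$V:=u^T\gamma=\gamma_0(u_0+z),\qquad \dot V=\dot\gamma_0(u_0+z)+\gamma_0\dot z$$
are independent standard Gaussians.

Compute $\lim_{s\downarrow0}(2s)^{-1}\mathbb E[|\dot V|^k1_{|V|\le s}]$ in two ways: by independence, and by conditioning on $u_\perp$. Dominated convergence applies because $\varphi$ is bounded and $\dot z$ is Gaussian. The result is
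$$\varphi(0)\,\mathbb E|G|^k=\gamma_0^{k-1}\,\mathbb E\big[\varphi(z)|\dot z|^k\big].$$
The derivative of $f_u\circ\gamma$ is $\pi\varphi(z)\dot z$. Since $\varphi\le\varphi(0)$, its $k$th absolute moment is at most $(\pi\varphi(0))^k\eta^{1-k}\mathbb E|G|^k$. Now use $\pi\varphi(0)=\sqrt{\pi/2}$ and integrate along $\gamma$ with Minkowski's inequality. ∎

### A.2 Proof of Theorem 3.2

The ratio $\bar Q/Q$ is the average of $N$ independent copies of
$$W:=Q^{-1}\sum_{x,y}p_xp_y|f_u(x)-f_u(y)|.$$
Proposition 3.1 and Minkowski's inequality give $\mathbb EW=1$ and $\mathbb EW^k\le(\pi/2)^{k/2}\eta^{1-k}\mathbb E|G|^k$. The case $k=2$ gives the variance bound.

Since $\mathbb E|G|^k\le k!/2$ for $k\ge2$, we have $\mathbb EW^k\le\frac{k!}2\nu b^{k-2}$ with $\nu=\pi/(2\eta)$ and $b=\sqrt{\pi/2}/\eta$. Under this moment condition, Bernstein's inequality [11, Theorem 2.10 and Corollary 2.11] bounds the two-sided tail by $2\exp(-N\varepsilon^2/(2\nu+2b\varepsilon))$. Here $2\nu+2b\varepsilon\le6/\eta$.

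The last claim is a union bound over the uniform distributions on pairs. ∎

### A.3 Proof of Lemma 3.3

Differentiating $\sin(\tilde\theta/2)=\sqrt{1-\eta^2}\sin(\theta/2)$ gives
$$\Big(\frac{d\tilde\theta}{d\theta}\Big)^2=1-\frac{\eta^2}{\cos^2(\tilde\theta/2)}.$$
So $\tilde\theta$ is concave in $\theta$, with derivative in $[0,1]$. At $\theta=\pi$ it equals $\pi-2\arcsin\eta\ge(1-\eta)\pi$, which proves the first claim. For $\theta\le\Delta$, the derivative is at least its own square, and hence at least $1-\eta^2/\cos^2(\Delta/2)$. ∎

### A.4 Proof of Lemma 4.1

Let $z_j^\pm$ be the normalization of $o\otimes(H_0\pm\rho H_j)$, and put $r:=\arctan\rho$. Then $\theta(o,z_j^\pm)=r$ and $\theta(z_j^+,z_j^-)=2r$. The distance $\vartheta:=\theta(x,z_j^\pm)\in[r,\pi/2]$ satisfies $\cos\vartheta=\cos r\cos\theta(o,x)$. Thus
$$(\vartheta-r)\sin r\le\cos r-\cos\vartheta\le\tfrac12h^2\cos r,$$
so $\vartheta\le r+h^2/(2\rho)$.

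A cut that separates $o$ from $x$ but not $z_j^+$ from $z_j^-$ separates some $q\in\{o,x\}$ from both $z_j^\pm$. For $\varepsilon\le\kappa^2/64$, such cuts have weight at most
$$\sum_{q\in\{o,x\}}\tfrac12\big[D(q,z_j^+)+D(q,z_j^-)-D(z_j^+,z_j^-)\big]\le4\varepsilon\rho+\frac{h^2}\rho\le\frac{\kappa h}2.$$
So for every $j$, the cuts of the $K$ given slices that separate both pairs have weight at least $\kappa h/2$.

In $L^2(\mu)$, put $\xi_j:=(\chi_{z_j^+}-\chi_{z_j^-})/\sqrt{4\rho}$. Then $\|\xi_j\|\le1$. For $j\ne j'$, the four distances $\theta(z_j^\pm,z_{j'}^\pm)$ are equal and at most $2\rho$. Polarizing (1) therefore gives $|\langle\xi_j,\xi_{j'}\rangle|\le\varepsilon$.

For each of the $K$ slices $f$, let $\zeta_f$ be the restriction of $\chi_x-\chi_o$ to the cuts of $f$. These vectors are orthogonal, and $\sum_f\|\zeta_f\|^2\le D(o,x)\le2h$. By nesting, the function $\xi_j\zeta_f$ does not change sign. Hence $\sqrt{4\rho}\,|\langle\xi_j,\zeta_f\rangle|$ is the weight of the cuts of $f$ that separate both pairs. If $\Pi$ is the projection onto the span of the $\zeta_f$, Cauchy–Schwarz gives
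$$\|\Pi\xi_j\|^2\ge\frac{(\kappa h/2)^2}{4\rho\cdot2h}=\frac{\kappa^3}{128}=:\beta.$$

Put $k:=\lfloor\log L/(2\log(1/\varepsilon))\rfloor\ge1$ and $\Gamma:=L^{-1}\sum_j\xi_j^{\otimes k}(\xi_j^{\otimes k})^T$. Then
$$\|\Gamma\|_F^2\le L^{-1}+\varepsilon^{2k}\le2\varepsilon^{2k}.$$
Compress $\Gamma$ to the $k$th symmetric power of the range of $\Pi$. The compression has trace at least $\beta^k$ and rank at most $\binom{K+k-1}k\le(e(K+k)/k)^k$. The squared trace is at most the rank times the squared Frobenius norm, so
$$\beta^{2k}\le2\varepsilon^{2k}\big(e(K+k)/k\big)^k.$$
Hence $K\ge k(\beta^2/(2e\varepsilon^2)-1)\ge c(\kappa)N_0$ for small $\varepsilon$. ∎

### A.5 Proof of Proposition 4.2

Put $K:=4\pi AN/(wR)$. At most $AN/K=wR/(4\pi)$ steps are assigned to more than $K$ slices. Every step has $D$-length at most $2\pi/R$, so these steps account for at most $w/2$ of the total. Some other step therefore receives at least $w/(2R)$ from at most $K$ slices. Lemma 4.1 with $h=\pi/R$ and $\kappa=w/(2\pi)$ gives $K\ge c(\kappa)N_0$, which proves the claim. ∎

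### A.6 Proof of Proposition 4.3

Write $\varepsilon':=1/(4R)$. For a cut $S$, let $2k(S)$ be the number of membership changes around the circle, and let $a(S)$ be the fraction of the $R$ antipodal pairs that it separates. Accuracy gives
$$\int k\,d\mu\le\pi(1+\varepsilon'),\qquad\int a\,d\mu\ge\pi(1-\varepsilon').$$
Cuts that are trivial on the circle have $k=a=0$, and half-circles have $k=a=1$. Every other cut has $k-a\ge1/R$, so these other cuts have weight at most $2\pi\varepsilon'R=\pi/2$. Half-circles therefore have weight at least $\pi(1-\varepsilon')-\pi/2\ge1$.

Take the path $x_0,\dots,x_R$ along half of the circle. By nesting, all half-circle cuts of one slice coincide on $X_0$ once they are oriented to contain $x_0$. They cross exactly one step of the path. Assign that step to the slice. ∎

### A.7 Proof of Corollary 4.4

Put $R:=\lfloor1/(4\varepsilon+8\eta)\rfloor$. Let $X_0$ be the circle of Proposition 4.3, lifted with parameter $2\eta$, and take $X=X_0[8\pi^2/R]$. Its margin is at least $2\eta/\sqrt{1+1/4}\ge\eta$.

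By Lemma 3.3, any $\varepsilon$-accurate slices on $X$ are $(\varepsilon+2\eta)$-accurate for the circle before lifting. They are therefore $(R,1,1)$-localized there. They remain so on $X_0$, since lifting shortens steps. Apply Proposition 4.2. ∎

### A.8 Proof of Lemma 4.5

Fix a link $(y,y')$ with defect $\delta$, and put $u^\lambda:=(1-\lambda)u(y)+\lambda u(y')$. If $\delta\ge1$, then (a) is trivial and (b) is vacuous. Otherwise the link's columns are unbroken. Moreover, every half-open subinterval of $[0,5]$ of length $\delta$ contains more points of $T$ than the link has broken rungs and rays.

Suppose $u(y),u(y')>-1$. Then $\tau(y)\le\tau-u(y)$, and likewise for $y'$. Choose an unbroken rung with
$$t\in[\tau-u(y),\tau-u(y)+\delta),\qquad t'\in[\tau-u(y'),\tau-u(y')+\delta).$$
Its ends lie in $S$, so all of it does. Thus, for every $\lambda$,
$$\tau(y^\lambda)<\tau-u^\lambda+\delta. \tag{4}$$

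Suppose instead that $u(y),u(y')<1$. Then $\tau(y)\ge\tau-u(y)$, and likewise for $y'$. Choose an unbroken rung with $t\in[\tau-u(y)-\delta,\tau-u(y))$ and the analogous condition on $t'$. It lies outside $S$, so
$$\tau(y^\lambda)>\tau-u^\lambda-\delta. \tag{5}$$

For (a), take $\lambda=1/2$, so that $y^\lambda=0$. Either (4) applies and gives $u^{1/2}<\delta$, or one of $u(y),u(y')$ equals $-1$ and $u^{1/2}\le0$. In the same way, (5) gives $u^{1/2}\ge-\delta$.

In the first case of (b), (4) gives $\tau(y^\lambda)<\tau-\delta$. Choose an unbroken ray for this $\lambda$ with $t\in[\tau-\delta,\tau)$. Its first point is outside $S$ and its second is inside, so $y^\lambda\in S$. In the second case, (5) gives $\tau(y^\lambda)>\tau+\delta$. An unbroken ray with $t\in[\tau,\tau+\delta)$ then shows that $y^\lambda\notin S$. ∎

### A.9 Proof of Lemma 4.6

The distance from $x(2,0)$ to $x(3,0)$ is $\arctan3-\arctan2>0.14$. By (1) and (3), the candidates have weight at least $1/10$ for small $\varepsilon$. Let $\mathbb E_S$ denote the average over candidates with respect to normalized weight.

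We show that each of the four conditions fails for at most $1/8$ of the candidates, which suffices. Implied constants in this proof do not depend on $\sigma$ or $\ell$.

*(G1).* A link has $O(R)$ columns and $O(R^2)$ rungs and rays. Since $\varepsilon\le R^{-2}$, (3) gives
$$\mathbb E_S\delta_{ij}=O(1/R),\qquad\mathbb E_S\delta_i=O(1/R). \tag{6}$$
Markov's inequality gives (G1) for large $C$.

*(G2).* Let $B$ be the fraction of indices $i$ for which $S$ breaks a column over $\sigma e_i$ or $\pm\sigma g_i$. Then $\mathbb E_SB=O(\varepsilon)$. For $t\in T'$, put
$$F(t):=\mathbb P_i\big(x(t,\sigma e_i)\in S\big),\qquad F^*(t):=\mathbb P_{i,\pm}\big(x(t,\pm\sigma g_i)\in S\big),$$
where the sign is uniform. Up to an error $B$, these are the distribution functions of $\tau(\sigma e_i)$ and $\tau(\pm\sigma g_i)$.

If $y,y'$ are orthogonal vectors among the $\sigma e_i$ and $\pm\sigma g_i$, then the distance from $x(t,y)$ to $x(t',y')$ is
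$$\Theta(t,t'):=\arccos\frac{1+tt'}{\sqrt{(1+t^2+\sigma^2)(1+t'^2+\sigma^2)}}.$$
Independent draws from these two families are orthogonal except with probability at most $1/M$. The main terms in (2) therefore cancel, leaving
$$\mathbb E_S\big(F(t)-F^*(t)\big)^2=O(\varepsilon+1/M)=O(R^{-2}). \tag{7}$$

As a function of $\tau(y)$, the quantity $\psi(u(y))$ is $\operatorname{Lip}(\psi)$-Lipschitz and is constant on each side of $[1,4]$. Integration by parts gives
$$\big|\mathbb E_i\psi(u_i)-\mathbb E_{i,\pm}\psi(u(\pm\sigma g_i))\big|\le\operatorname{Lip}(\psi)\Big(R^{-2}\sum_{t\in T'}|F(t)-F^*(t)|+6B\Big).$$
Since $\psi$ is odd, Lemma 4.5(a) gives
$$|\mathbb E_{i,\pm}\psi(u(\pm\sigma g_i))|\le\operatorname{Lip}(\psi)\,\mathbb E_i\delta_i.$$
The factors multiplying $\operatorname{Lip}(\psi)$ do not depend on $\psi$. By (6) and (7), they have mean $O(1/R)$. Markov's inequality gives (G2) for large $C$.

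*(G3).* If the column over $\sigma e_i$ is unbroken, then $R^2|u_i|$ is at most the number of $t\in T'$ for which $S$ separates $x(t,0)$ from $x(t,\sigma e_i)$. These two points are at distance at most $\sigma$. Hence $\mathbb E_S\mathbb E_i|u_i|=O(\sigma+\varepsilon)$. Fix $\sigma$ small enough that Markov's inequality gives (G3) for small $\varepsilon$.

*(G4).* Since $\sigma>0$, the symmetric function $\Theta$ is smooth on $[0,5]^2$. Its mixed second difference $2\Theta(t,t')-\Theta(t,t)-\Theta(t',t')$ is thus at most a constant times $(t-t')^2$. By (2),
$$\mathbb E_S\big(F(t)-F(t')\big)^2\le C_\sigma(t-t')^2+O(R^{-2}),$$
and so
$$\mathbb E_S\sum_{t\in[0,5)\cap\ell\mathbb Z}\big(F(t+\ell)-F(t)\big)^2\le5C_\sigma\ell+O(\ell^{-1}R^{-2}).$$
Fix $\ell$ small, and then take $\varepsilon$ small. For all but $1/8$ of the candidates, every increment in this sum has absolute value at most $1/50$, and $B\le1/50$.

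The event $|u_i|<\ell$ places $\tau(\sigma e_i)$ in $(\tau-\ell,\tau+\ell)$. This interval is covered by three consecutive intervals $(t,t+\ell]$ with $t\in\ell\mathbb Z$. The event therefore has probability at most $3/50+2B\le1/10$. ∎

### A.10 Proof of Lemma 4.7

Primes refer to $S'$, and $u^\pm:=\max(\pm u,0)$. Implied constants are absolute, since $\sigma$ and $\ell$ are now fixed.

*Normalization.* By (G2), the numbers $\mathbb E_i\min(u_i^+/\ell,1)$ and $\mathbb E_i\min(u_i^-/\ell,1)$ differ by $O(1/R)$. By (G4), their sum is at least $0.9$. Each is therefore at least $0.4$, and (G4) gives
$$\mathbb P_i(u_i\ge\ell)\ge0.3,\qquad\mathbb P_i(u_i\le-\ell)\ge0.3. \tag{8}$$
By (G3) and continuity, some $s\in[\ell,1]$ satisfies $\mathbb E_i\min(u_i^+/s,1)=1/20$. Put $a_i:=u_i^+/s$ and $b_j:=u_j^-/s$. Using (G2) again,
$$\mathbb E_i\min(a_i,1)=\tfrac1{20},\qquad\mathbb E_j\min(b_j,1)=\tfrac1{20}+O(1/R). \tag{9}$$
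Define $s',a_i',b_j'$ in the same way for $S'$.

*Nesting gives a one-sided inequality.* We claim that
$$a_i'b_j-a_ib_j'\ge-12\ell^{-2}(\delta_{ij}+\delta_{ij}')\qquad\text{whenever }a_i'<1\text{ and }b_j<1. \tag{10}$$
Put
$$W:=u_i^+(u_j')^--(u_i')^+u_j^-=ss'(a_ib_j'-a_i'b_j).$$
We may assume $W>0$, so that $u_i>0>u_j'$. Let
$$\Sigma:=u_i^++(u_i')^++u_j^-+(u_j')^-\le4,\qquad\lambda:=\frac{u_i^++(u_i')^+}\Sigma.$$
Substitution gives $u_{ij}^\lambda\ge W/\Sigma$ and $(u')_{ij}^\lambda\le-W/\Sigma$. Rounding $\lambda$ to the nearest point of $\Lambda$ changes each by at most $1/R$, and every defect is at least $1/R$. The hypotheses of (10) ensure that $u_j>-1$ and $u_i'<1$.

If $W>12(\delta_{ij}+\delta_{ij}')$, Lemma 4.5(b) would therefore place $y_{ij}^\lambda$ in $S\setminus S'$, which is empty. This proves (10).

*Symmetry makes the inequality nearly tight.* We first damp the large coefficients, to which (10) does not apply. For $r,r'\ge0$, let
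$$\omega(r,r'):=\frac{\min(r',1)-\min(r,1)}{r'-r}\in[0,1],$$
with $\omega(r,r):=1$ for $r<1$. Define
$$(\bar a_i,\bar a_i'):=\begin{cases}\omega(a_i,a_i')\cdot(a_i,a_i'),&a_i'<1,\\(0,\ 1-\min(a_i,1)),&a_i'\ge1,\end{cases}$$
$$(\bar b_j,\bar b_j'):=\begin{cases}\omega(b_j,b_j')\cdot(b_j,b_j'),&b_j<1,\\(1-\min(b_j',1),\ 0),&b_j\ge1.\end{cases}$$
All these numbers lie in $[0,1/\ell]$, and in every case
$$\bar a_i'-\bar a_i=\min(a_i',1)-\min(a_i,1),\qquad\bar b_j'-\bar b_j=\min(b_j',1)-\min(b_j,1).$$
By (9), $\mathbb E\bar a_i'=\mathbb E\bar a_i$ and $\mathbb E\bar b_j'=\mathbb E\bar b_j+O(1/R)$. Since $i$ and $j$ are independent,
$$Z_{ij}:=\bar a_i'\bar b_j-\bar a_i\bar b_j'$$
has mean $O(1/R)$.

If $a_i'\ge1$ or $b_j\ge1$, then $\bar a_i\bar b_j'=0$ and $Z_{ij}\ge0$. Otherwise (10) gives $Z_{ij}\ge-12\ell^{-2}(\delta_{ij}+\delta_{ij}')$. By (G1), the negative part of $Z_{ij}$ has mean $O(1/R)$. Hence
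$$\mathbb E_{ij}|Z_{ij}|=O(1/R). \tag{11}$$

*Typical pairs.* By (8) and (9), a fraction at least $0.2$ of the indices $i$ have $u_i\ge\ell$ and $a_i,a_i'<1$. Similarly, a fraction at least $0.18$ of the indices $j$ have $u_j'\le-\ell$ and $b_j,b_j'<1$. By (11), (G1) and Markov's inequality, at least $1/50$ of all pairs satisfy these conditions together with
$$|Z_{ij}|+\delta_{ij}+\delta_{ij}'=O(1/R).$$
For such a pair there is no damping, so
$$(u_i')^+u_j^-=u_i|u_j'|+O(1/R)\ge\ell^2/2. \tag{12}$$
Thus $u_i$, $u_i'$, $-u_j$ and $-u_j'$ all lie in $[\ell^2/2,1)$.

As functions of $\lambda$, both $u_{ij}^\lambda$ and $(u')_{ij}^\lambda$ are affine with slope at most $-\ell^2$. Their zeros are bounded away from $0$ and $1$, and by (12) they differ by $O(1/R)$. By Lemma 4.5(b), both cuts contain $y_{ij}^\lambda$ to the left of a common interval of length $O(1/R)$ around these zeros, and both omit it to the right. That interval meets $O(1)$ steps of $P_{ij}$. ∎

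### A.11 Proof of Proposition 4.8

For each slice $f$ that has a good cut, fix one such cut $S_f$. Given $(i,j)$, assign to $f$ the steps of $P_{ij}$ that are within $A_0$ steps of the first membership change of $S_f$. Assign nothing if there is no such change.

Every good cut of $f$ is nested with $S_f$, since both contain $x(3,0)$ and omit $x(2,0)$. By Lemma 4.7, it crosses a step assigned to $f$ for at least $1/50$ of the pairs $(i,j)$. The good cuts have weight at least $1/20$. So for some pair, the cuts that cross a step assigned to their own slice have weight at least $10^{-3}$.

Finally, the steps of $P_{ij}$ have length at most $2/R$, because $\arctan(\lambda/(1-\lambda))$ has derivative at most $2$. ∎

### A.12 Proof of Theorem 1.1

*Upper bounds.* If $\Delta<\pi/2$, then taking any data point as $v$ gives margin $\cos\Delta$, and Theorem 3.2 applies. Otherwise use Corollary 3.4, where $\eta\ge\sqrt{\varepsilon/2}\cos(\Delta/2)$ for $\Delta<\pi$ and $\eta=\varepsilon/2$ for $\Delta=\pi$. In each case take $\delta=1/2$.

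*Lower bounds.* If $\Delta<\pi/2$, let $X_0$ be two points at distance $h=\Delta/32$. The set $X_0[8h]$ has diameter at most $17h\le\Delta$. Lemma 4.1 with $\kappa=1/2$ and $K=N$ gives $N\ge cN_0$.

If $\pi/2\le\Delta<\pi$, take $X_0$ from §4.3, and take $\rho$ as in Proposition 4.2 with $w=10^{-3}$. The set $X_0[\rho]$ is nonnegative, so its diameter is at most $\pi/2$. Propositions 4.8 and 4.2 give $N\ge c\,\varepsilon^{-1/2}N_0$.

If $\Delta=\pi$, Corollary 4.4 with $\eta=0$ gives $N\ge c\,\varepsilon^{-1}N_0$. ∎
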